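# Quasi-Polynomial Plateaus in Quantum Convolutional Neural Networks with Shared Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Quantum Convolutional Neural Network (QCNN) repeats one gate along each row of its circuit. The standard trainability guarantee instead assumes independent gates, and it requires data that are visible on two qubits. We ask how strongly a network with shared Haar-random gates responds to information stored only in correlations of $w$ or more qubits. For independent gates the response is exponentially small in $w$. With shared gates, and at fixed Hilbert–Schmidt normalization of the data, we prove that the cost variance is at most $w^{-(5/2+o(1))\log_2w}$, and that the constant $5/2$ is optimal. In particular, for $n$-bit parity the gradient variance of every shared gate is $n^{-(5/2+o(1))\log_2n}$. We also show that no data set on which the network can reach an inverse-polynomial signal has an exponentially concentrated cost. The main proof replaces high moments of the Haar measure by a dimension count.

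## I. Introduction

Convolutional networks combine local filters, pooling and weight sharing. The QCNN of Cong, Choi and Lukin [1] has all three, and therefore processes $n$ qubits with $O(\log n)$ parameters. A basic question about any such model is whether it has a barren plateau, meaning that its gradients at a random initialization are exponentially small [2].

Pesah et al. [3] proved an inverse-polynomial lower bound on the gradient variance of the QCNN. They assumed that all gates are independent, and their bound is proportional to the signal in a two-qubit marginal of the data. Related results cover other hierarchical circuits [4,5]. For independent gates it was later shown that a Pauli operator of weight $w$ contributes only $e^{-\Omega(w)}$. This fact underlies the classical simulation of random QCNNs by low-weight truncation [6,7].

Less is known when the gates are shared. The variance then involves Haar moments of order up to $n$, and Refs. [3,8] studied it numerically. Sharing is known to give inverse-polynomial variances in some other architectures [9–11]. The closest example is that of Volkoff and Coles [9], who treated tensor powers of one random gate. Correlated angles are also known to invalidate some truncation bounds [12]. To our knowledge, the response of a shared QCNN to many-body correlations has not been determined.

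Here we determine it for the circuit of Ref. [3], with one Haar-random gate per row. A layer transmits at most a fraction $O(w^{-5})$ of the squared norm of any signal of order $w$, and parity attains this rate. Such a signal must cross about $\log w$ layers before it becomes local. The result is a plateau that is neither polynomial nor exponential. The highest order compatible with an inverse-polynomial variance is $2^{\Theta(\sqrt{\log n})}$, compared with $O(\log n)$ for independent gates.

Section II sets up the model. Section III presents the method, the main theorems and an exactly solvable example. Section IV discusses the limits of the results, and the Appendices contain the proofs. Logarithms are in base 2. The letters $c,K$ denote positive constants, independent of $n$, $w$ and the data, which may change from line to line.

## II. Theoretical Framework

### A. The QCNN architecture

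Let $n=2^L$. The layers are labeled $\ell=L,\dots,1$ in the order in which they act. Layer $\ell$ receives a line of $2m=2^\ell$ qubits. We call the pair $(2x-1,2x)$ *cell* $x$, and the pair $(2x,2x+1)$ *bond* $x$. The layer does three things:

1. It applies a gate $U_\ell$ to each of the $m-1$ bonds.
2. It applies a gate $W_\ell$ to each of the $m$ cells.
3. It keeps the first qubit of each cell and discards the second.

The last layer has no bond, so $W_1$ is the fully connected gate. We measure $Z$ on the output.

The $2L-1$ gates $U_\ell,W_\ell$ are independent and Haar-distributed in $SU(4)$. A controlled pooling unitary, common to the cells of a layer, can be absorbed into $W_\ell$. We call this the *shared* QCNN. In the *independent* QCNN every bond and cell has its own Haar gate. The variant $U_\ell=W_\ell$ is treated in Sec. III D.

### B. Cost function

As in Ref. [3], the cost is linear in the input states $\rho^\alpha$. It depends on them through $\sigma=\sum_\alpha c_\alpha\rho^\alpha$, with real $c_\alpha$. The identity component does not contribute, so we take $\sigma$ traceless.

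On $k$ qubits we use the inner product $\langle A,B\rangle=2^{-k}\mathrm{Tr}[A^\dagger B]$ and its norm $\|\cdot\|$, so Pauli strings are orthonormal. Let $T_\ell$ be conjugation by the gates of layer $\ell$, followed by the normalized partial trace. It is a contraction, and the cost is

$$C=\langle Z,\;T_1\cdots T_L(2^n\sigma)\rangle .\tag{1}$$

An operator has *order at least $w$* if it is a combination of Pauli strings of weight at least $w$. For a difference of two states, this says that they agree on every set of fewer than $w$ qubits. The lower bound of Ref. [3] vanishes when $w\ge3$.

We measure the size of the data by

$$\chi(\sigma)=\|2^n\sigma\|^2=2^n\,\mathrm{Tr}[\sigma^2].$$

Suppose $\sigma=\mathbb E[y\rho]$, where the labels satisfy $|y|\le1$ and the unlabeled states average to $I/2^n$. Then $-I\le2^n\sigma\le I$, so $\chi\le1$. This includes every Boolean function of uniformly random basis states. The parity of the first $w$ bits gives

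$$\sigma_w^{\rm par}=2^{-n}Z^{\otimes w}\otimes I,\qquad \chi(\sigma^{\rm par}_w)=1.$$

### C. Variance of the cost and of its gradient

Averaging over $W_1$ gives $\mathbb E\,C=0$. Following Ref. [3], write a gate as $G=G_Be^{-itH}G_A$. Here $G_A,G_B$ are independent Haar unitaries and $H$ is a non-identity Pauli operator. Let $\partial_GC$ be the derivative in $t$, which moves all copies of $G$ together.

Put $D_PC=\frac{d}{dt}C(e^{-itP}G)|_{t=0}$. The operator $G_BHG_B^\dagger$ is isotropic and independent of $G$, so

$$\mathrm{Var}[\partial_GC]=\frac1{15}\sum_{P\ne I}\mathbb E(D_PC)^2 .\tag{2}$$

Writing $\mathrm{Var}_G$ for the variance over $G$ alone, we have

$$c\,\mathbb E\,\mathrm{Var}_G[C]\le\mathrm{Var}[\partial_GC]\le n^2\,\mathrm{Var}[C].\tag{3}$$

The first inequality is the Poincaré inequality on $SU(4)$. The second follows from Parseval's identity, since $C(e^{-itP}G)$ is a trigonometric polynomial in $t$ of degree at most $n$.

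## III. Main results

### A. From Haar moments to a dimension count

Our main tool is an estimate for a single layer.

**Proposition 1.** *Let $T$ be a layer of the shared QCNN. Every operator $A$ of order at least $w$ satisfies*

$$\mathbb E\|TA\|^2\le Kw^{-5}\|A\|^2 .$$

The exponent has a simple origin. Up to single-qubit rotations, the two gates of a layer have $9+9$ parameters. For parity to survive, the first gate must send $Z\otimes Z$ to a product operator, which imposes four conditions. The second must move the result onto the kept qubit, which imposes six. These ten conditions must hold to precision $w^{-1/2}$, which happens with probability of order $w^{-5}$.

The difficulty is to show that no other operator does better. An operator could, for instance, be invariant under collective rotations. We use two steps.

First, we regard $A$ as a state on many windows of constant size, purify it, and measure it in coherent states. This bounds the average by a probability involving one window. Symmetric purifications and coherent states are standard tools from de Finetti arguments [13]. We must use them without a polynomial loss, since the quantity being bounded is only polynomially small.

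Second, we prove a rigidity lemma. Whenever a nontrivial operator passes through a window without loss, at most eight of the eighteen directions preserve this property to first order.

### B. The quasi-polynomial plateau

**Theorem 1.** *Consider the shared QCNN on $n$ qubits, and let $4\le w\le n$.*

*(a) If $\sigma$ has order at least $w$, then*

$$\mathrm{Var}[C]\le\chi(\sigma)\,w^{-\frac52\log w+K}.$$

*(b) If $w$ is a power of two and $\sigma=\sigma_w^{\rm par}$, then*

$$\mathrm{Var}[C]\ge (w/n)^{\log5}\,w^{-\frac52\log w-K\log\log w}.$$

Taking $w=n$ shows that $5/2$ is optimal.

**Corollary 1.** *(a) For $n$-bit parity, $\mathrm{Var}[C]$ and $\mathrm{Var}[\partial_GC]$, for every shared gate $G$, are of the form*

$$n^{-(5/2+o(1))\log n}.$$

*(b) Let $w=w(n)\le n$. There exist data of order at least $w$ with $\chi\le\mathrm{poly}(n)$ and $\mathrm{Var}[C]\ge1/\mathrm{poly}(n)$ if and only if $\log w=O(\sqrt{\log n})$.*

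For comparison, consider the independent QCNN. After the first row, every Pauli component of an operator of order at least $w$ occupies at least $w/4$ cells. Each occupied cell retains on average a fraction $3/15$ of the squared norm. Hence $\mathrm{Var}[C]\le\chi\,5^{-w/4}$, in agreement with Refs. [6,7]. Sharing thus gives an inverse-polynomial variance at orders where the independent variance is smaller than any inverse quasi-polynomial.

The theorem also gives the accuracy of truncating the data by Pauli weight. For $\chi\le1$, a mean-square error $\epsilon$ that is uniform in $n$ and in the data is achieved with the cutoff

$$w=2^{(1+o(1))\sqrt{(2/5)\log(1/\epsilon)}},$$

and parity shows that this cutoff is necessary. For independent gates, $O(\log(1/\epsilon))$ suffices.

### C. Arbitrary data

The next bound needs no assumption on $\chi$ or on the marginals. It is an application of the classical Nikolskii inequality.

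**Theorem 2.** *For the shared QCNN, every $\sigma$ and every gate $G$,*

$$\mathrm{Var}[C]\ge n^{-60\log n}\max C^2,\qquad \mathrm{Var}[\partial_GC]\ge\tfrac1{15}\,n^{-60\log n}\max(\partial_GC)^2,$$

*where the maxima are over all parameters.*

So a shared QCNN has no exponentially narrow gorge [14]. Some dependence on the maximum is unavoidable, because sharing can remove a signal altogether.

**Proposition 2.** *There is a fixed traceless Hermitian operator $A$ on the first 390 qubits with the following property. For all $n\ge512$ and $\sigma=2^{-n}A\otimes I$, the shared QCNN has $C\equiv0$. The independent QCNN has inverse-polynomial $\mathrm{Var}[C]$ and $\mathrm{Var}[\partial_{W_1}C]$.*

Ref. [3] observed numerically, for the input $|0\rangle^{\otimes n}$, that sharing increases the gradient variance. Proposition 2 shows that this comparison does not extend to all data.

### D. Plateaus from pooling

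The $\log^2w$ decay occurs even if only the pooling gates are random.

**Theorem 3.** *Replace the two rows of each layer by an arbitrary fixed nearest-neighbor circuit of depth at most $D$. In each layer $\ell\ge2$, let the discarded qubit of every cell control a gate $u_{\ell,0}$ or $u_{\ell,1}$ on the kept qubit. Suppose the $u_{\ell,b}$ are independent and Haar-distributed in $SU(2)$. If $\sigma$ has order at least $w\ge4$, then*

$$\mathbb E\,C^2\le\chi(\sigma)\,w^{-\frac12\log w+K_D},$$

*where $K_D$ depends only on $D$.*

By conditioning, this covers random convolutions that are independent of the pooling gates. An example is a Haar-distributed $U_\ell=W_\ell$. That network can compute parity using identity convolutions and CNOT pooling, and the proof of Theorem 2 applies to it with a different constant. Its variance on parity is therefore $n^{-\Theta(\log n)}$.

### E. An exactly solvable example

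Set every $U_\ell=I$ and keep the $W_\ell$ Haar-distributed. On parity, a layer with $m$ cells sends a tensor power of a unit-norm operator to $r^m$ times another such tensor power. By Lemma 2 below, $r$ has density $12r(1-r)^2$, so $\mathbb E\,r^{2m}=24/[(2m+2)(2m+3)(2m+4)]$. Hence

$$\mathrm{Var}[C]=\frac13\prod_{\ell=1}^L\frac{24}{(2^\ell+2)(2^\ell+3)(2^\ell+4)}=n^{-\frac32\log n+O(1)}.$$

This network imposes six conditions per layer instead of ten, and the constant changes accordingly.

## IV. Discussion

For data with $\chi\le\mathrm{poly}(n)$, weight sharing lets a randomly initialized QCNN detect correlations of order larger than any power of $\log n$, but smaller than any power of $n$.

Once gates are shared, the 2-design property no longer determines the scaling. With shared uniformly random Clifford gates there are only polynomially many circuits, and one of them computes parity. The variance on parity is then inverse polynomial, whereas shared Haar gates give Corollary 1.

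Our results have three limitations. The constants in the upper bounds come from compactness, so the statements are asymptotic. The factor $\chi$ makes these bounds uninformative for a small set of pure states, where it is typically exponential, and we do not know the optimal decay at fixed trace norm. Finally, the results concern initialization and do not establish convergence of an optimizer.

## Appendix 1: Preliminaries

**Lemma 1 (Nikolskii inequality).** *Let $\mathcal F$ be an $N$-dimensional, left-invariant space of continuous functions on a compact group. Then $\max|f|^2\le N\,\mathbb E|f|^2$ for all $f\in\mathcal F$.*

*Proof.* For an orthonormal basis $f_i$, the function $\sum_i|f_i|^2$ is invariant and has mean $N$. It is therefore equal to $N$ everywhere. Apply Cauchy–Schwarz. ∎

A *Bloch operator* is a traceless Hermitian unitary on one qubit.

**Lemma 2.** *Let $q_1,q_2$ be Bloch operators and let $W$ be Haar-distributed. The normalized partial trace of $W(q_1\otimes q_2)W^\dagger$ is $rq$, where $q$ is a uniform Bloch operator and $r\in[0,1]$ is independent of $q$, with density $12r(1-r)^2$. In particular, $\Pr[r\ge1-\epsilon]\ge\epsilon^3$ for $0\le\epsilon\le1$.*

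*Proof.* The conjugated operator is $2P-I$, with $P$ a uniform rank-two projector on $\mathbb C^4$. The eigenvalues $x,y$ of the upper $2\times2$ corner of $P$ have the Jacobi density $6(x-y)^2$ on $[0,1]^2$ [15]. The coefficient of $Z\otimes I$ is $s=x+y-1$, whose density is therefore $g(s)=2(1-|s|)^3$. The partial trace is an isotropic vector in $\mathbb R^3$, so its length has density $-2rg'(r)$. ∎

The next lemma is the reduction to one window.

**Lemma 3.** *Let $\mathcal K$ be the space of traceless operators on a fixed number of qubits, and let $\theta$ be Haar-distributed in a compact Lie group. Let $\Pi_\theta$ and $Q$ be orthogonal projectors on $\mathcal K$ that commute with $B\mapsto B^\dagger$, with $\Pi_\theta$ smooth in $\theta$. Fix a positive integer $\kappa$ and assume:*

*(R) If $B$ is Hermitian, $\Pi_{\theta_0}B=B$ and $QB\ne0$, then the derivative of $\theta\mapsto(1-\Pi_\theta)B$ at $\theta_0$ has rank at least $2\kappa$.*

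*Fix $0<\eta\le1/2$. Let $Y$ be the spectral projector of $\sum_{i=1}^MQ_i$ on $\mathcal K^{\otimes M}$ for the eigenvalues at least $2\eta M$. Then, with $K$ independent of $M$,*

$$\big\|Y\,\mathbb E[\Pi_\theta^{\otimes M}]\,Y\big\|_\infty\le KM^{-\kappa}.$$

*Proof.* Let $\mathcal H=\mathcal K\otimes\mathcal K$ and $d=\dim\mathcal H$. The projectors act on the first factor. We may assume $M\ge3d$.

*Step 1: a small-ball estimate.* We claim that, uniformly over unit vectors $\varphi\in\mathcal H$ with $\|Q\varphi\|^2\ge\eta$,

$$\Pr_\theta\big[\|(1-\Pi_\theta)\varphi\|\le\epsilon\big]\le K\epsilon^{2\kappa}.\tag{4}$$

Put $f(\theta,\varphi)=(1-\Pi_\theta)\varphi$, and consider a zero $(\theta_0,\varphi_0)$. Expand $\varphi_0=\sum_iB_i\otimes e_i$ in an orthonormal basis of the second factor. Every $B_i$ is fixed by $\Pi_{\theta_0}$, and some $B_i$ has $QB_i\ne0$. Hypothesis (R) applies to the Hermitian part of this operator or of $\sqrt{-1}$ times it. So $\partial_\theta f$ has real rank at least $2\kappa$ at the zero.

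Choose local coordinates $\theta=(s,t)$, with $s\in\mathbb R^{2\kappa}$, such that $\partial_sf$ is injective there. By continuity of the derivative, in a neighborhood of $(\theta_0,\varphi_0)$ we have

$$\|f(s,t,\varphi)-f(s',t,\varphi)\|\ge c|s-s'|.$$

For fixed $t$ and $\varphi$, the set of $s$ in this neighborhood with $\|f\|\le\epsilon$ thus has volume $O(\epsilon^{2\kappa})$. Finitely many such neighborhoods cover the compact zero set, and $\|f\|$ is bounded below outside them. Integrating over $t$ proves (4).

*Step 2: symmetrization.* The positive operator to be bounded commutes with permutations. Its norm is therefore attained on a permutation-invariant density matrix supported in the range of $Y$. The canonical purification $\psi$ of this matrix lies in $\mathrm{Sym}^M(\mathcal H)$. It suffices to bound $\mathbb E\langle\psi|\Pi_\theta^{\otimes M}|\psi\rangle$.

*Step 3: coherent states.* Consider the measurement

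$$\mathcal M(d\varphi)=\binom{M+d-1}{M}\,|\varphi\rangle\langle\varphi|^{\otimes M}\,d\varphi$$

on the symmetric subspace. For a projector $P$ of rank $p$, let $N(P,t)$ be the effect of the event $\|P\varphi\|^2\le t$. By phase invariance it is diagonal in an occupation-number basis adapted to $P$. The Dirichlet integral gives its eigenvalue on a vector with $j$ particles in the range of $P$:

$$\Pr[\mathrm{Beta}(j+p,\,M-j+d-p)\le t]=\Pr[\mathrm{Bin}(M+d-1,t)\ge j+p].\tag{5}$$

Take $P=1-\Pi_\theta$ and $j=0$. The Beta variable has mean at most $d/M$. By Markov's inequality, on the symmetric subspace,

$$\Pi_\theta^{\otimes M}\le2N(1-\Pi_\theta,\,2d/M).$$

Now let $\varphi$ be the outcome of measuring $\psi$. Its law does not depend on $\theta$. Apply (5) with $P=Q$ and $j\ge2\eta M$. Hoeffding's inequality gives $\Pr[\|Q\varphi\|^2\le\eta]\le e^{-cM}$; if $Q$ is the identity, this event is empty. Using (4),

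$$\mathbb E\langle\psi|\Pi_\theta^{\otimes M}|\psi\rangle\le2\Pr_{\theta,\varphi}\big[\|(1-\Pi_\theta)\varphi\|^2\le2d/M\big]\le 2K(2d/M)^\kappa+2e^{-cM}.\qquad∎$$

## Appendix 2: Proof of Proposition 1

### A. Windows

A *window* is the set of 22 qubits in 11 consecutive bonds. It contains ten complete cells and two end qubits. For $\theta=(U,W)$, let $V_\theta$ apply $U$ to these bonds and then $W$ to the complete cells.

Let $\Pi_\theta$ project onto the operators $B$ for which $V_\theta BV_\theta^\dagger$ acts trivially on the discarded qubits of the ten cells. Let $Q$ project onto the span of the Pauli strings that act nontrivially on the central bond. Both projectors commute with taking adjoints. They preserve the traceless operators, since $\Pi_\theta I=I$ and $QI=0$.

**Lemma 4 (Rigidity).** *These projectors satisfy (R) with $2\kappa=10$.*

The proof occupies subsections B–E.

### B. The linearized conditions

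Let $B$ and $\theta_0=(U,W)$ be as in (R), and put $B'=V_{\theta_0}BV_{\theta_0}^\dagger$. Let $\mathcal A$ be the commutant of $B'$, a unital $*$-algebra.

Since $QB\ne0$, the operator $B'$ acts nontrivially on one of the two cells that meet the central bond. Call that cell $0$. The cells $-4,\dots,4$ are then complete. As $B'$ is trivial on their discarded qubits,

$$\mathcal A\ \text{does not contain all operators on kept qubit }0.\tag{6}$$

Write $\tau_0=I$ and $\tau_1,\tau_2,\tau_3$ for the Pauli matrices. The indices $i,j,a,b$ run over $1,2,3$, and $\mu,\nu$ also include $0$. On a cell, ordered as kept $\otimes$ discarded, define

$$\mathsf L_j=W(\tau_j\otimes I)W^\dagger=\sum_\nu\mathsf L_j^\nu\otimes\tau_\nu,\qquad \mathsf R_i=W(I\otimes\tau_i)W^\dagger=\sum_\mu\mathsf R_i^\mu\otimes\tau_\mu .$$

Set $\mathsf R_u=\sum_iu_i\mathsf R_i$, and similarly for $\mathsf L_v$. These two commuting Pauli algebras define a second tensor factorization of the cell, which we call the $\mathsf{LR}$ factorization.

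Perturb the gates by

$$U\to e^{-it\sum h_{ij}\tau_i\otimes\tau_j}U,\qquad W\to e^{-it\sum g^a\otimes\tau_a}W.$$

Here $h$ is a real $3\times3$ matrix and the $g^a$ are traceless and Hermitian. The pairs $(h,g)$ form a space of dimension 18. Let $S$ be the subspace on which the derivative of $(1-\Pi_\theta)B$ vanishes. We must prove $\dim S\le8$.

To first order, $B'$ changes by $-it[H,B']$. The operator $H$ is the sum of the terms $\sum h_{ij}\mathsf R_i\otimes\mathsf L_j$ on neighboring cells, the terms $\sum g^a\otimes\tau_a$ on each cell, and two boundary terms. A pair $(h,g)$ lies in $S$ exactly when $[H,B']$ is trivial on the discarded qubits.

Expand $H$ in Pauli strings on the discarded qubits. For $(h,g)\in S$, the coefficient of each non-identity string must commute with $B'$. Put

$$F^{\mu\nu}=\sum_{i,j}h_{ij}\,\mathsf R_i^\mu\otimes\mathsf L_j^\nu,$$

and let $F^{\mu\nu}_x$ be this operator on the kept qubits $x,x+1$. Then, for $|x|\le3$,

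$$F^{ab}_x\in\mathcal A,\qquad J_x^a:=F_x^{a0}+F_{x-1}^{0a}+g^a(x)\in\mathcal A .\tag{7}$$

Suppose, for a contradiction, that $\dim S\ge9$.

### C. A conserved axis

We show that there is a Bloch operator $z$ with $z(x)\in\mathcal A$ for $x=-1,0,1$.

If $S$ contains a nonzero pair $(0,g)$, this follows at once from (7). Otherwise the projection $(h,g)\mapsto h$ is injective on $S$, so every matrix $h$ occurs. Let $\mathcal V_R$ and $\mathcal V_L$ be the real spans of the $\mathsf R_i^a$ and of the $\mathsf L_j^b$. By (7), $\mathcal A$ contains $\mathcal V_R\otimes\mathcal V_L$ on the qubits $x,x+1$.

*Suppose both spaces have dimension at least two.* Each then contains a Bloch operator, say $r$ and $l$. Choose $r'\in\mathcal V_R$ independent of $r$. The product $(r\otimes l)(r'\otimes l)=rr'\otimes I$ is not a scalar. Its Hermitian or anti-Hermitian traceless part gives $z$.

*Suppose $\dim\mathcal V_R\le1$.* The case of $\mathcal V_L$ is the mirror image. We claim that the $\mathsf R_i$ all act on the kept qubit or all act on the discarded qubit. This is clear if $\mathcal V_R=0$. Otherwise

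$$\mathsf R_u=\mathsf R_u^0\otimes I+r\otimes D_u,$$

where $r\ne0$, the operators $\mathsf R_u^0,D_u$ are traceless, and $u\mapsto D_u$ is a nonzero linear map. The identity $\mathsf R_u^2=|u|^2I$ for real $u$ forces $r^2\propto I$ and $\{\mathsf R_u^0,r\}=0$. So $r$ is a scalar or is traceless.

If $r$ is a scalar, then $\mathsf R_u^0=0$, as claimed. If $r$ is traceless, expand

$$[\mathsf R_1,\mathsf R_2]=[\mathsf R_1^0,\mathsf R_2^0]\otimes I+r^2\otimes[D_1,D_2]+[\mathsf R_1^0,r]\otimes D_2-[\mathsf R_2^0,r]\otimes D_1 .$$

Since $[\mathsf R_1^0,\mathsf R_2^0]\propto r$, every term is orthogonal to $\mathsf R_3$. This contradicts $[\mathsf R_1,\mathsf R_2]=2i\mathsf R_3$, and the claim follows.

Up to reflection, then, $\mathsf R$ acts on the discarded qubit and $\mathsf L$ on the kept qubit. Because every $h$ occurs, the operators $J_x^a$ give traceless Hermitian $\gamma_j$ with

$$\tau_j(x+1)+\gamma_j(x)\in\mathcal A\qquad(|x|\le3).$$

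If $\gamma_1=0$, take $z=\tau_1$. Otherwise choose $j$ with $[\tau_j,\gamma_1]\ne0$, and obtain $z$ from

$$\big[\tau_j(x)+\gamma_j(x-1),\ \tau_1(x+1)+\gamma_1(x)\big]=[\tau_j,\gamma_1](x).$$

### D. Allowed transitions

Work in the eigenbasis $|0\rangle,|1\rangle$ of $z$. By (6) and (7), a pair $(0,g)\in S$ has every $g^a$ proportional to $z$. Such pairs span at most three dimensions. Hence

$$S'=\{h:(h,g)\in S\text{ for some }g\}\quad\text{satisfies}\quad\dim S'\ge6.\tag{8}$$

Define a graph on $\{00,01,10,11\}$. Join distinct strings $s,t$ if, for some $h\in S'$, one of the following holds:

- Their second bits differ, and $\langle t|F^{a\nu}|s\rangle\ne0$ for some $a,\nu$.
- Their first bits differ, and $\langle t|F^{\mu b}|s\rangle\ne0$ for some $\mu,b$.

For each edge, $|t\rangle\langle s|$ belongs to $\mathcal A$ on both pairs $(-1,0)$ and $(0,1)$. For $F^{ab}$, multiply on both sides by diagonal projectors, which lie in $\mathcal A$. For $F^{a0}$, first take the part of $J_x^a$ that anticommutes with $z(x+1)$. For $F^{0b}$, first take the part of $J^b_{x+1}$ that anticommutes with $z(x)$. Products then give $|t\rangle\langle s|\in\mathcal A$ whenever $s$ and $t$ are connected.

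Condition (6) excludes three possibilities:

- The graph is connected. Then $\mathcal A$ contains all two-qubit operators.
- The components are $\{00,01\},\{10,11\}$, or their mirror images. Then $\mathcal A$ contains the bit flip of qubit $0$.
- One component is $\{00,10,11\}$, or its mirror image. On three qubits, moves on the left pair connect $\{000,100,110\}$ and $\{001,101,111\}$. Moves on the right pair connect $\{000,010,011\}$ and $\{100,110,111\}$. All eight strings are connected, so $\mathcal A$ contains all three-qubit operators.

In every remaining case, either $00$ or $11$ is isolated, or all edges preserve parity. We show that each alternative gives $\dim S'\le5$, contrary to (8).

### E. The two remaining cases

**An isolated vertex.** Replacing $z$ by $-z$ if necessary, assume that $00$ is isolated. Define subspaces of $\mathbb C^3$ by

$$\Phi=\mathrm{span}\big\{(\langle e|\mathsf R_i^a|0\rangle)_i:\ e\in\{0,1\},\ a\ge1\big\},\qquad \Lambda=\mathrm{span}\big\{(\langle1|\mathsf L_j^\nu|0\rangle)_j:\ \nu\ge0\big\}.$$

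The equations $\langle e1|F^{a\nu}|00\rangle=0$ say that the bilinear form $h$ vanishes on $\Phi\times\Lambda$.

Let $E=|0\rangle\otimes\mathbb C^2$. A vector $v\in\mathbb C^3$ annihilates $\Lambda$ exactly when $\mathsf L_vE\subseteq E$. If $u$ annihilates $\Phi$, then

$$\mathsf R_u(|0\rangle\otimes\xi)=(\mathsf R_u^0|0\rangle)\otimes\xi\quad\text{for all }\xi.\tag{9}$$

First suppose $z\otimes I=\mathsf L_v$ for a real $v$. Each $\mathsf R_u$ preserves $E$ and acts on it as $u\cdot\tau$. Equation (9) would make this action scalar, forcing $u=0$. Thus $\Phi=\mathbb C^3$. For real nonzero $v'\perp v$, the operator $\mathsf L_{v'}$ does not preserve $E$. So the real and imaginary parts of the vectors in $\Lambda$ span at least two dimensions. The real matrix $h$ then satisfies at least six independent conditions. The case $z\otimes I=\mathsf R_u$ is the mirror image.

Now suppose neither case holds. In the $\mathsf{LR}$ factorization, $E$ is then neither $(\text{line})\otimes\mathbb C^2$ nor $\mathbb C^2\otimes(\text{line})$. We claim that $\dim\Lambda\ge2$ and $\dim\Phi\ge2$.

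If $\dim\Lambda\le1$, its annihilator has real dimension at least four, so it contains a real unit vector. Rotate that vector to $e_3$. In the $\mathsf{LR}$ factorization,

$$E=(|0\rangle\otimes E_0)\oplus(|1\rangle\otimes E_1),$$

and both $E_0,E_1$ must be lines. The annihilator also contains a nonzero complex combination of $e_1,e_2$. The corresponding off-diagonal operator preserves $E$, which forces $E_0=E_1$. This was excluded.

If $\dim\Phi\le1$, its annihilator contains $u\ne0$ with $\langle1|\mathsf R_u^0|0\rangle=0$. By (9), $\mathsf R_u$ is a scalar on $E$. The eigenspaces of $u\cdot\tau$ are lines, so $E=\mathbb C^2\otimes(\text{line})$. This was also excluded.

Hence $h$ satisfies at least four independent complex linear conditions. Its real solutions span at most five dimensions.

**Conserved parity.** Write $z$ also for $z\otimes I$. Split operators into parts that are even or odd under conjugation by $z$. Put $\mathsf R_i'=\sum_a(\mathsf R_i^a)^{\rm even}\otimes\tau_a$, and define $\mathsf L'_j$ in the same way. No edge flips a single bit, so

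$$\sum h_{ij}\,\mathsf R_i'\otimes\mathsf L_j^{\rm odd}=0,\qquad\sum h_{ij}\,\mathsf R_i^{\rm odd}\otimes\mathsf L_j'=0.\tag{10}$$

Let $e_R$ and $o_R$ be the ranks of $u\mapsto\mathsf R_u'$ and $u\mapsto\mathsf R_u^{\rm odd}$ on $\mathbb R^3$. Define $e_L,o_L$ likewise. The two equations impose $e_Ro_L$ and $o_Re_L$ independent conditions, respectively.

The kernel of $u\mapsto\mathsf R_u^{\rm odd}$ is a Lie subalgebra of $\mathfrak{su}(2)$. Hence $o_R\in\{0,2,3\}$, and the same holds for $o_L$.

Next, $\mathsf R_u'=0$ exactly when $\{\mathsf R_u,z\}$ is a scalar. Expanding $z=\mathsf L_p+\mathsf R_q+\sum N_{ji}\mathsf L_j\mathsf R_i$ gives

$$\tfrac12\{\mathsf R_u,z\}=\mathsf L_p\mathsf R_u+(q\cdot u)I+\mathsf L_{Nu}.$$

So $e_R=3$ if $p\ne0$, and $e_R=\mathrm{rank}\,N$ if $p=0$. The same holds for $e_L$ with $q$ in place of $p$.

If $o_L=0$, then $z=\mathsf R_q$ and $o_Re_L=6$. The case $o_R=0$ is symmetric. Otherwise $o_L,o_R\ge2$, and (10) gives at least four conditions unless $e_R,e_L\le1$.

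In that last situation $p=q=0$ and $N$ has rank one, so $z=\mathsf L_v\mathsf R_u$. Then (10) says that $h(u,v')=0$ for $v'\perp v$, and that $h(u',v)=0$ for $u'\perp u$. These are again four independent conditions.

Thus $\dim S'\le5$ in all cases, which proves Lemma 4. ∎

### F. From windows to a layer

We may assume $w\ge44$, since $T$ is a contraction. For each residue $s$ modulo 11, take the disjoint windows centered at the bonds $y\equiv s$ with $6\le y\le m-6$. Over all residues, the central bonds cover all but 22 qubits.

A Pauli string of weight $v\ge w$ is therefore nontrivial on at least $(v-22)/2\ge v/4$ central bonds. At least $v/44$ of these have a common residue. Assign each string to one such residue. This gives an orthogonal decomposition $A=\sum_sA_s$, with

$$\|TA\|^2\le11\sum_s\|TA_s\|^2 .$$

The quantity $\|TA_s\|^2$ is the squared norm of the projection of $A_s$ onto the operators that become trivial on all discarded qubits. Keeping only the conditions from complete cells of the windows enlarges this subspace. Thus

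$$\|TA_s\|^2\le\Big\langle A_s,\Big(\bigotimes_{\rm windows}\Pi_\theta\Big)A_s\Big\rangle,$$

where the projector acts as the identity outside the windows.

Decompose $A_s$ according to the set of windows on which its strings are nontrivial. The projector preserves these orthogonal sectors. In a nonempty sector with $M$ windows, a string of weight $v$ has $v/44\le M\le v$. So $M\ge w/44$, and every string is nontrivial on the central bond of at least $M/44$ windows.

Lemmas 3 and 4, with $\kappa=5$ and $\eta=1/88$, bound the expectation in each sector by $Kw^{-5}$ times its squared norm. Summing over sectors and residues proves Proposition 1. ∎

## Appendix 3: Proof of Theorem 1

### A. Upper bound

In one layer, the backward light cone of an interval of $s$ qubits is an interval of at most $2s+2$ qubits. A qubit after $j$ layers therefore depends on fewer than $3\cdot2^j$ input qubits.

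A Pauli string of weight less than $w/(3\cdot2^j)$ pulls back through these layers to an operator supported on fewer than $w$ qubits. Such an operator is orthogonal to $\sigma$. Hence, for every choice of gates, the image of $2^n\sigma$ after $j$ layers has order at least $w/(3\cdot2^j)$.

Let $k=\lfloor\log w\rfloor$. Apply Proposition 1 to each of the first $k$ layers, conditionally on the earlier ones. The remaining layers are contractions, so

$$\mathrm{Var}[C]\le\chi\prod_{j=0}^{k-1}K\Big(\frac{w}{3\cdot2^j}\Big)^{-5}\le\chi\,(3^5K)^k\,2^{-5k(k+1)/2}.$$

Since $k(k+1)\ge\log^2w-\log w$, this proves (a).

### B. Lower bound

Let $w=2^k$ and $\delta=c_0/k$, with $c_0$ a small constant. Consider a layer acting on $q^{\otimes2m}\otimes I$, where $q$ is a Bloch operator. Here $m$ counts only the occupied cells. We construct an event of probability at least $c\delta^{18}m^{-5}$ on which

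$$\|T(q^{\otimes2m}\otimes I)-q'^{\otimes m}\otimes I\|\le K\delta\tag{11}$$

for some Bloch operator $q'$.

*The first row.* Choose a basis in which $q=Z$. Split the traceless Hermitian two-qubit operators into

$$\mathfrak a=\mathrm{span}\{XI,YI,IX,IY\},\qquad\mathfrak b=\mathrm{span}\{XZ,YZ,ZX,ZY\},$$

and the seven-dimensional commutant $\mathfrak c$ of $ZZ$. The map $(\alpha,\beta,\gamma)\mapsto e^{i\alpha}e^{i\beta}e^{i\gamma}$ on $\mathfrak a\oplus\mathfrak b\oplus\mathfrak c$ is a chart of $SU(4)$ near the identity.

Require $U$ to have coordinates with $\|\alpha\|,\|\gamma\|\le\delta$ and $\|\beta\|\le\delta/\sqrt m$. This has probability at least $c\delta^{15}m^{-2}$. Since $e^{i\alpha}$ is a product gate, $U(q\otimes q)U^\dagger$ is within $K\delta/\sqrt m$ of a product $q_1\otimes q_2$ of Bloch operators. Both $q_1,q_2$ are within $K\delta$ of $q$.

Hermitian operators $a,b$ of unit norm satisfy

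$$\|a^{\otimes j}-b^{\otimes j}\|^2=2-2\langle a,b\rangle^j\le j\|a-b\|^2 .$$

The $m-1$ interior bonds therefore contribute a total error $O(\delta)$. The two ends of the string also contribute $O(\delta)$, because $U$ is $O(\delta)$-close to the identity. After the first row the operator is within $K\delta$ of $(q_2\otimes q_1)^{\otimes m}\otimes I$. In the last layer this row is absent and we take $q_1=q_2=q$.

*The second row.* In Lemma 2, require $r\ge1-\delta/m$. This has conditional probability at least $(\delta/m)^3$ and gives $r^m\ge1-\delta$. This proves (11).

Apply (11) successively with $m=2^{k-1},\dots,1$. The errors add, because the layers are contractions. For small $c_0$ their sum is at most $1/4$. The joint event has probability at least

$$(c\delta^{18})^k\,2^{-5k(k-1)/2}=2^{-5k^2/2-O(k\log k)}.\tag{12}$$

On this event, the traceless component supported on the first qubit has norm at least $3/4$.

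In each of the remaining $L-k$ layers, the first row does not touch that qubit. The marginal on the first output qubit involves only one copy of $W$. On average it retains $1/5$ of the squared norm of the traceless marginal on the first cell. The expected squared norm on the first qubit therefore decreases by at most a factor of 5 per layer.

Finally, the output is isotropically distributed, so $\mathbb E\,C^2$ is one third of its expected squared norm. Since $5^{-(L-k)}=(w/n)^{\log5}$, part (b) follows from (12). ∎

## Appendix 4: Proof of Corollary 1

Part (b) follows from Theorem 1, rounding $w$ up to a power of two for the lower bound. In part (a), Theorem 1 and (3) give everything except the lower bound on the gradient.

Take $w=n$ in Appendix 3B. Require also that the last Bloch operator $q'$ satisfy $\langle Z,q'\rangle\ge3/4$. By Lemma 2 this costs a factor $1/8$ in probability. On the resulting event, $C\ge1/2$. We claim that changing any one shared gate can bring $C$ down to at most $1/4$.

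For a gate $W_\ell$, choose a replacement that sends $q_2\otimes q_1$ to $I\otimes Z$. The tensor power is annihilated, and only the accumulated error remains.

For a gate $U_\ell$, multiply on the right by a gate that sends $q\otimes q$ to $-q\otimes q$. There are $2^{\ell-1}-1$ bonds, an odd number. The image of $q^{\otimes2^\ell}$ changes sign, and $C\le-1/2$.

Thus $\max_G|C-\mathbb E_GC|\ge1/8$ for a set of values of the other gates whose probability is at least one eighth of (12). Lemma 1, with the dimension bound in Appendix 5A, gives $\mathrm{Var}_G[C]\ge n^{-30}/64$ on that set. Now apply (3). ∎

## Appendix 5: Arbitrary data

### A. Proof of Theorem 2

Suppose a gate $G$ occurs $m\le n/2$ times. Then $C$ is homogeneous of degree $m$ in its entries and of degree $m$ in their conjugates. Such polynomials form a left-invariant space of functions on $SU(4)$. This space contains the constants, is preserved by each $D_P$, and has dimension at most

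$$\binom{m+15}{15}^2\le(m+1)^{30}\le n^{30}.$$

Take the tensor product of these spaces over the $2L-1$ gates. Applying Lemma 1 to $C$ gives the first inequality. For the second, apply it to each $D_PC$, and use (2) together with $(\partial_GC)^2\le\sum_P(D_PC)^2$. ∎

### B. Proof of Proposition 2

Divide the first 390 qubits into 65 groups of three consecutive cells. Each group contains two bonds. The first layer sends operators on these four qubits to operators on the three kept qubits, which form a space of dimension 64. With shared gates, this linear map $t$ is the same for every group.

Choose distinct non-identity four-qubit Pauli strings $P_1,\dots,P_{65}$, and set

$$A=\frac1{65!}\sum_{\pi\in S_{65}}\mathrm{sgn}(\pi)\,P_{\pi(1)}\otimes\cdots\otimes P_{\pi(65)},$$

with one factor on the two bonds of each group. Its image $t^{\otimes65}A$ is an antisymmetric tensor of order 65 over a space of dimension 64. It vanishes, so $C\equiv0$.

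The law of the independent QCNN is unchanged by conjugating the input by any Pauli string. Distinct Pauli components therefore contribute uncorrelated terms to $C$, and it suffices to bound one term from below.

Second moments are unchanged if the independent gates are uniformly random Clifford gates. A Pauli string supported on the first 390 qubits then stays within the first 390 qubits. It survives each pooling with probability at least $5^{-390}$. If it survives all layers, it equals $\pm Z$ with probability $1/3$. Hence $\mathrm{Var}[C]\ge c\,5^{-390L}$, which is inverse polynomial. The claim for the gradient follows from (3) and $\mathbb E_{W_1}C=0$. ∎

## Appendix 6: Plateaus from pooling

We prove Theorem 3 by applying Lemma 3 to single cells, with $Q$ the identity and $\theta=(u_0,u_1)$. The traceless operators that survive pooling are

$$\sum_{b=0,1}u_b^\dagger Ou_b\otimes|b\rangle\langle b|,\qquad\mathrm{Tr}\,O=0 .$$

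Let $\Pi_\theta$ project onto them. A nonzero Hermitian operator in the range of $\Pi_{\theta_0}$ has the form $B=\sum_bO_b\otimes|b\rangle\langle b|$, with $O_1$ nonzero and traceless. After conjugation by the controlled gate, $(1-\Pi_\theta)B$ equals

$$\tfrac12\big(u_0O_0u_0^\dagger-u_1O_1u_1^\dagger\big)\otimes Z.$$

This vanishes at $\theta_0$, and its derivative in $u_1$ has rank two. So (R) holds with $\kappa=1$. On each sector with $M$ occupied cells, pooling retains on average at most a fraction $K/M$ of the squared norm.

The backward light cone of a qubit just before the $(j+1)$-th pooling contains at most $(1+4D)2^j$ input qubits. As in Appendix 3A, every Pauli component at that point occupies at least $w/[(2+8D)2^j]$ cells. With $k=\lfloor\log w\rfloor$, the first $k-1$ layers give

$$\mathbb E\,C^2\le\chi\prod_{j=0}^{k-2}\frac{K(2+8D)2^j}{w}\le\chi\,w^{-\frac12\log w+K_D}.\qquad∎$$
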